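\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}
\newtheorem{asm}[theorem]{Assumption}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{exm}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\allowdisplaybreaks

\title{Interpolation splitting with logarithmically many component evaluations for monotone inclusions with separable, nonmonotone components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the inclusion $0\in(A+B+C)(x)$ in a real Hilbert space, where $A$ is maximally monotone, $C$ is cocoercive, and $B$ is a known linear operator plus $N$ unknown Lipschitz components. The $i$-th component is a vector-valued function of the $i$-th of $N$ known, linearly independent linear forms. The operator $B$ must be monotone, but its components need not be. We count evaluations of the components and regard $A$ and $C$ as known. We give a deterministic algorithm that evaluates each component a constant number of times per iteration, on average, and converges linearly with an absolute ratio if $A$ has bounded domain or is strongly monotone. For general $A$, if the forms are orthonormal, $B$ is $L$-Lipschitz and some solution has norm at most $r$, a residual $\varepsilon\le Lr$ is reached with $O(\log(2NLr/\varepsilon))$ evaluations of each component. For $Lr/\varepsilon\ge25N$ this is optimal up to a constant factor, even among randomized algorithms. The absolute constants are large.
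\end{abstract}

\section{Introduction and preliminaries}

Let $\HH$ be a real Hilbert space. The subject of this paper is the problem
\begin{equation}\label{PROB}
\mbox{find } x\in\HH \mbox{ such that } 0\in(A+B+C)(x),
\end{equation}
in which $A:\HH\to2^{\HH}$ is maximally monotone, $C$ is $\beta$-cocoercive, and the monotone Lipschitz operator $B$ is a sum of $N$ components that are expensive to evaluate. Traffic equilibrium is a typical instance \cite{Dafermos}: $A$ is the normal cone of the set of feasible flows, and $B$ collects the congestion costs.

Brice\~no-Arias and Davis \cite{FBHF} solved \eqref{PROB} by forward-backward-half forward splitting. Qin, Zhang, Dong and Rassias \cite{QZDR}, building on \cite{AM}, reduced the cost of an iteration by sampling the components of $B$. Their analysis does not ask the components to be monotone. This matters for their test problem, where $B(x,u)=(D^{\top}u,-Dx)$ is split into as many components as there are coordinates. In the natural splitting of this kind, each component depends on one coordinate, acts on the others, and is not monotone unless it vanishes.

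We take up the nonlinear form of this structure:
\begin{equation}\label{SEP}
Bx=Mx+\sum_{i=1}^N\Phi_i(\langle a_i,x\rangle).
\end{equation}
Here $M$ is a known bounded linear operator, $a_1,\dots,a_N$ are known linearly independent unit vectors, and the curves $\Phi_i:\R\to\HH$ can only be evaluated pointwise. Such mappings are called separable \cite{Kojima}. Separability allows every coordinate to influence every other coordinate nonlinearly. By contrast, if a component $x\mapsto\Phi_i(\langle a_i,x\rangle)$ is itself monotone, then all increments of $\Phi_i$ are parallel to $a_i$, as one sees by moving $x$ orthogonally to $a_i$.

How many evaluations are needed to find $x$ with $\dist(0,(A+B+C)x)\le\varepsilon$? Affine curves are identified by two evaluations each. For nonlinear curves we know of three relevant lines of work.
\begin{itemize}
\item[(i)] Variance reduction \cite{AM,CAD,Zhou} applies to general finite sums. The best bound, due to Zhou \cite{Zhou}, is $O(N+\sqrt N\,\bar Lr/\varepsilon)$ component evaluations, where $\bar L$ is the mean-square Lipschitz constant and $r$ is the initial distance to a solution.
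\item[(ii)] Cutting-plane methods in $\R^n$ \cite{NOR,JLSW} depend logarithmically on $1/\varepsilon$, but their bounds call for at least $n\ge N$ evaluations of all of $B$. This gives at best order $N^2\log(1/\varepsilon)$ component evaluations.
\item[(iii)] Dong, Jiang, Lee, Padmanabhan and Ye \cite{DJLPY} minimize a sum of functions of $d_i$ variables each with $O(m\log(m/\varepsilon))$ subgradient evaluations, where $m=\sum_id_i$. Ghadiri et al.\ \cite{GLPSWY} give a weighted version. These are the closest results to ours, but they concern minimization and require every summand to be convex.
\end{itemize}

We show that $O(\log(1/\varepsilon))$ evaluations of each $\Phi_i$ suffice, as in the bisection method for one scalar equation. The other parameters of the problem appear only inside the logarithm. Theorem \ref{the1} gives linear convergence with an absolute ratio when $A$ has bounded domain or is strongly monotone. Theorem \ref{the2} gives the complexity bound for every solvable problem, given a bound on the norm of a solution. Theorem \ref{the3} shows that this bound is optimal for orthonormal $a_i$ at high accuracy. These are results on oracle complexity: the work spent on $A$, $C$ and the stored values is not counted, and the constants are too large for practical use.

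The algorithm solves a sequence of inclusions in which each $\Phi_i$ is replaced by an averaged piecewise affine interpolant. Piecewise affine models are classical for separable convex programs \cite{Meyer,HS} and separable equations \cite{Kojima}. The use of models with fixed relative accuracy around the current point is borrowed from iterative refinement \cite{AKPS}. We measure progress by the enlargement of a monotone operator \cite{BIS}, or equivalently by its Fitzpatrick function \cite{Fitz}. The main new ingredient is Lemma \ref{key}. It bounds the joint effect of the $N$ interpolation errors with no loss depending on $N$ or on the conditioning, using only the monotonicity of the sum.

We write $v_i=\langle a_i,v\rangle$ for $v\in\HH$, and $J_{\gamma A}=(\Id+\gamma A)^{-1}$. Logarithms are natural unless a base is shown.

\begin{dfn}
An operator $A:\HH\to2^{\HH}$ is \emph{$\mu$-strongly monotone} if $\langle u-v,x-y\rangle\ge\mu\|x-y\|^2$ whenever $u\in Ax$ and $v\in Ay$. It is \emph{monotone} if this holds with $\mu=0$, and \emph{maximally monotone} if, in addition, it has no proper monotone extension. An operator $C:\HH\to\HH$ is \emph{$\beta$-cocoercive}, where $\beta>0$, if $\langle Cx-Cy,x-y\rangle\ge\beta\|Cx-Cy\|^2$ for all $x,y$.
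\end{dfn}

\begin{lem}[{\cite[Corollaries 20.28, 21.25, 23.37 and 25.5]{BC}}]\label{exist}
Let $A$ be maximally monotone and let $F:\HH\to\HH$ be monotone and continuous. If $\dom A$ is bounded, or $A$ is $\mu$-strongly monotone with $\mu>0$, then $A+F$ has a zero.
\end{lem}

Section 2 contains the algorithm, its convergence analysis and the complexity bounds. Section 3 gives examples.

\section{Main Results}

Fix $R_1,\dots,R_N>0$, and put $I_i=[-R_i,R_i]$ and $X=\{x\in\HH: x_i\in I_i \mbox{ for all } i\}$. Let $\hat u$ be the shortest vector with $\hat u_i=R_i$ for all $i$, and let $R=\|\hat u\|$.

\begin{asm}\label{CON}
\begin{itemize}
\item[(i)] $A$ is maximally monotone and $C$ is $\beta$-cocoercive.
\item[(ii)] $B$ has the form \eqref{SEP}, with linearly independent unit vectors $a_i$ and with $\Phi_i$ Lipschitz on $I_i$. On $X$, the operator $B$ is monotone and $L$-Lipschitz, where $L>0$.
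\item[(iii)] One of the following holds:
\begin{itemize}
\item[(a)] $\dom A$ is a bounded subset of $X$; in this case we set $\mu=0$;
\item[(b)] $A$ is $\mu$-strongly monotone with $0<\mu\le L$, and \eqref{PROB} has a solution $x^*\in X$.
\end{itemize}
\end{itemize}
\end{asm}

Let $\bar\Phi_i$ equal $\Phi_i$ on $I_i$. Outside $I_i$, let it equal the affine function that agrees with $\Phi_i$ at $\pm R_i$. The operator $\bar Bx=Mx+\sum_i\bar\Phi_i(x_i)$ coincides with $B$ on $X$. We use the absolute constants
\[
T=e^{11},\qquad \Theta=2^{24}\ge240\,T .
\]

\begin{alg}[Interpolation splitting]\label{ALG}
\leavevmode
\begin{enumerate}
\item \textbf{Input:} $\rho\in(0,1/\Theta)$. For each $i$, let $w_i^0(t)=R_i$ for all $t\in\R$, and let $\mathcal P_i$ be the partition of $I_i$ with a single cell.
\item \textbf{for} $k=0,1,\dots$ \textbf{do}
\item \quad For each $i$, bisect any cell $I\in\mathcal P_i$ with $|I|>\frac14\min_Iw_i^k$, until no such cell remains. Evaluate $\Phi_i$ at all endpoints of cells where it is not yet known.
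\item \quad Let $\hat\Phi_i^k$ be the piecewise affine interpolant of $\Phi_i$ on $\mathcal P_i$, extended by $\bar\Phi_i$ outside $I_i$. Define
\[
B^kx=Mx+\frac12\sum_{i=1}^N\Big[\hat\Phi_i^k\big(x_i+w_i^k(x_i)\big)+\hat\Phi_i^k\big(x_i-w_i^k(x_i)\big)\Big].
\]
\item \quad Find $x^k$ and $e^k\in(A+B^k+C)x^k$ with $\|e^k\|^2\le\mu LR^2\rho^k$.
\item \quad Set $w_i^{k+1}(t)=\rho\big(w_i^k(t)+|t-x_i^k|\big)$ for each $i$.
\item \textbf{end for}
\end{enumerate}
\end{alg}

Only step 3 evaluates the components. By step 6,
\begin{equation}\label{width}
w_i^k(t)=\rho^kR_i+\sum_{l=1}^k\rho^l\,|t-x_i^{k-l}| .
\end{equation}
Thus $w_i^k\ge\rho^kR_i>0$, so step 3 terminates. Also, $w_i^k$ is Lipschitz with constant $\rho/(1-\rho)\le\frac12$.

Let $\Sl_i\subset\HH$ be the closed convex hull of the secant slopes $(\Phi_i(t)-\Phi_i(s))/(t-s)$, where $s,t\in I_i$ and $s<t$. This set is bounded, hence weakly compact. The next lemma says that slopes may be chosen independently in the $N$ components. Conditions of this type are familiar from the matrix cube problem \cite{BN}.

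\begin{lem}\label{slopes}
Let Assumption \ref{CON}(ii) hold and let $c_i\in\Sl_i$ for each $i$. Then the linear operator $v\mapsto Mv+\sum_iv_ic_i$ is monotone and has norm at most $L$. Moreover, $\bar B$ and all $B^k$ are monotone and $L$-Lipschitz on $\HH$.
\end{lem}

\begin{proof}
Fix $v,v'\in\HH$ and put $\varphi_i=\langle\Phi_i(\cdot),v'\rangle$. Let $t_i$ be an interior point of $I_i$ at which $\varphi_i$ is differentiable. By linear independence there is $x$ with $x_i=t_i$ for all $i$, and
\[
\lim_{s\downarrow0}\frac{\langle B(x+sv)-Bx,v'\rangle}{s}=\langle Mv,v'\rangle+\sum_iv_i\varphi_i'(t_i).
\]
This number is at most $L\|v\|\|v'\|$, and it is nonnegative if $v'=v$. Since $\varphi_i$ is Lipschitz, $\langle c_i,v'\rangle$ lies between the infimum and the supremum of $\varphi_i'$. The first claim follows.

The secant slopes of $\bar\Phi_i$ and $\hat\Phi_i^k$ belong to $\Sl_i$. The two maps $t\mapsto t\pm w_i^k(t)$ are increasing and their mean is $t$. Hence the secant slopes of the $i$-th component of $B^k$ also belong to $\Sl_i$. Therefore $\bar Bx-\bar By$ and $B^kx-B^ky$ are images of $x-y$ under operators of the kind just considered.
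\end{proof}

\begin{rem}\label{inner}
By Lemmas \ref{exist} and \ref{slopes}, the inclusion in step 5 has a solution. In case (a) it is solved exactly. In case (b), finitely many calls to $J_{\gamma A}$ and $C$ suffice. Indeed, for $\gamma=\mu/(L+1/\beta)^2$, the map $x\mapsto x'=J_{\gamma A}(x-\gamma(B^k+C)x)$ has Lipschitz constant $(1+\gamma\mu)^{-1/2}<1$. Along its iterates, the vector
\[
(x-x')/\gamma+(B^k+C)x'-(B^k+C)x\in(A+B^k+C)x'
\]
tends to zero.
\end{rem}

\subsection{The interpolation error}

For $v\in\HH$ define
\[
m_i(v)=\min_{c\in\Sl_i}v_i\langle c,v\rangle,\qquad Q(v)=\langle Mv,v\rangle+\sum_{i=1}^Nm_i(v).
\]
Lemma \ref{slopes} gives $Q\ge0$. The function $m_i$ is even. We measure its failure to satisfy the parallelogram law, over a range of scales, by
\[
\Gamma_i(h,u)=\int_1^T\big[m_i(h+\tau u)+m_i(h-\tau u)-2m_i(h)-2\tau^2m_i(u)\big]\frac{d\tau}{\tau^2}.
\]
Changing the sign of $h$ or of $u$ does not change $\Gamma_i$. The form $\langle Mv,v\rangle$ does satisfy the parallelogram law, so $Q\ge0$ yields
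\begin{equation}\label{sumG}
\sum_{i=1}^N\Gamma_i(h,u)\ge-2Q(h)-2TQ(u).
\end{equation}
We next bound each $\Gamma_i$ from above.

\begin{lem}\label{local}
Fix $i$, and let $h,u\in\HH$ satisfy $\eta:=h_i\ge0$ and $\zeta:=u_i\ge0$. For $c\in\Sl_i$ put
\[
f(c)=\langle c,h\rangle-\min_{\Sl_i}\langle\cdot,h\rangle\ge0,\qquad g(c)=\langle c,u\rangle-\min_{\Sl_i}\langle\cdot,u\rangle\ge0 .
\]
Let $\bar c,d\in\HH$ be such that $\bar c\pm d\in\Sl_i$, and write $\bar f=f(\bar c)$, $\bar g=g(\bar c)$ and $\delta=|\langle d,h\rangle|$. Then
\begin{align}
\Gamma_i(h,u)&\le2\eta\bar f-22\,\zeta\delta+4T\zeta\bar g,\label{near}\\
\Gamma_i(h,u)&\le10\,\zeta\bar f+2T\zeta\bar g.\label{far}
\end{align}
\end{lem}

\begin{proof}
Let $G(\tau)$ be the bracket in the definition of $\Gamma_i$. Use any $c_\pm\in\Sl_i$ as a competitor in the minimum that defines $m_i(h\pm\tau u)$. Since $m_i(h)=\eta\min_{\Sl_i}\langle\cdot,h\rangle$ and $m_i(u)=\zeta\min_{\Sl_i}\langle\cdot,u\rangle$, we get
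\begin{equation}\label{G}
G(\tau)\le(\eta+\tau\zeta)\big(f(c_+)+\tau g(c_+)\big)+(\eta-\tau\zeta)\big(f(c_-)-\tau g(c_-)\big).
\end{equation}

To prove \eqref{near}, we may assume that $\langle d,h\rangle=\delta$. Then $f(\bar c\pm d)=\bar f\pm\delta$ and $g(\bar c+d)+g(\bar c-d)=2\bar g$. If $\tau\zeta\ge\eta$, take $c_+=\bar c-d$ and $c_-=\bar c+d$. Both values of $g$ in \eqref{G} have coefficients at most $2\tau^2\zeta$, so
\[
G(\tau)\le2\eta\bar f-2\tau\zeta\delta+4\tau^2\zeta\bar g .
\]
If $\tau\zeta<\eta$, take $c_+=c_-=\bar c-d$. This gives $G(\tau)\le2\eta(\bar f-\delta)+2\tau^2\zeta g(\bar c-d)$, which implies the same bound. Integrating against $d\tau/\tau^2$ and using $\log T=11$, we obtain \eqref{near}.

To prove \eqref{far}, choose $c^\circ\in\Sl_i$ with $f(c^\circ)=0$. Put $\gamma=g(c^\circ)-\bar g$ and $G_0(\tau)=G(\tau)-2\tau^2\zeta\bar g$. The choices $(c_+,c_-)=(c^\circ,c^\circ)$, $(\bar c,\bar c)$ and $(\bar c,c^\circ)$ in \eqref{G} give, respectively,
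\[
G_0(\tau)\le2\tau^2\zeta\gamma,\qquad G_0(\tau)\le2\eta\bar f,\qquad G_0(\tau)\le(\eta+\tau\zeta)\bar f-(\eta-\tau\zeta)\tau\gamma .
\]
It suffices to show that $\int_1^TG_0(\tau)\tau^{-2}d\tau\le10\zeta\bar f$. If $\zeta\gamma\le0$, this follows from the first bound. Suppose that $\zeta,\gamma>0$. By the first bound, the range $\tau\le2\bar f/\gamma$ contributes at most $4\zeta\bar f$. By the second, the range $\tau\ge\eta/(3\zeta)$ contributes at most $6\zeta\bar f$. For all other $\tau$, the third bound gives $G_0(\tau)\le\frac43\eta\bar f-\frac23\eta\cdot2\bar f=0$.
\end{proof}

A value of a piecewise affine interpolant is the mean of the values at the two neighboring nodes. The following estimate is stated for any such means.

\begin{lem}\label{key}
Let Assumption \ref{CON}(ii) hold. Let $x,u^0,\dots,u^k\in\HH$, let $p_0,\dots,p_k\ge0$ satisfy $\sum_lp_l\le1$, and suppose that $w_i:=\sum_lp_l|u^l_i|>0$ for all $i$. Let $Y_i^\pm$ be real random variables with finitely many values such that
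\[
\E Y_i^\pm=x_i\pm w_i,\qquad|Y_i^\pm-(x_i\pm w_i)|\le w_i/2 ,
\]
and put $b=Mx+\frac12\sum_i\big[\E\bar\Phi_i(Y_i^+)+\E\bar\Phi_i(Y_i^-)\big]$. Then there is a quadratic form $S$, with $0\le S(v)\le L\|v\|^2$ for all $v$, such that
\begin{equation}\label{keyineq}
11\,\langle\bar B(x+h)-b,h\rangle\ge\lambda S(h)-4T\sum_lp_lS(u^l)
\end{equation}
for all $h\in\HH$ and $\lambda\in[0,1]$ with $\lambda|h_i|\le w_i$ for every $i$.
\end{lem}

\begin{proof}
For a step function $\omega$ with compact support, $\int\omega\,d\bar\Phi_i$ denotes the corresponding finite combination of increments of $\bar\Phi_i$. It belongs to $\Sl_i$ if $\omega\ge0$ and $\int\omega\,dt=1$. Values of step functions at isolated points are ignored.

Put $K_i(t)=\frac12\mathbb P(Y_i^+>t)+\frac12\mathbb P(Y_i^->t)$ and $\kappa_i=\min\{K_i,1-K_i\}$. The hypotheses on $Y_i^\pm$ give the following facts:
\begin{itemize}
\item $\kappa_i=K_i$ to the right of $x_i$, and $\kappa_i=1-K_i$ to the left of $x_i$;
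\item $\kappa_i(t)=\frac12$ if $|t-x_i|<w_i/2$, and $\kappa_i(t)=0$ if $|t-x_i|>3w_i/2$;
\item $\int_{x_i}^\infty\kappa_i\,dt=\frac12\E(Y_i^+-x_i)=w_i/2$, and likewise $\int_{-\infty}^{x_i}\kappa_i\,dt=w_i/2$.
\end{itemize}
Hence $\bar c_i=w_i^{-1}\int\kappa_i\,d\bar\Phi_i$ belongs to $\Sl_i$. Define
\[
s_i(v)=v_i\langle\bar c_i,v\rangle-m_i(v)\ge0,\qquad S(v)=Q(v)+\sum_is_i(v).
\]
Then $S(v)=\langle Mv,v\rangle+\sum_iv_i\langle\bar c_i,v\rangle$, and Lemma \ref{slopes} gives $0\le S(v)\le L\|v\|^2$.

Now fix $h$ and $\lambda$, and let $y=x+h$. We have $\langle\bar By-b,h\rangle=Q(h)+\sum_iD_i$, where
\[
D_i=\Big\langle\int\omega_i\,d\bar\Phi_i,\,h\Big\rangle-m_i(h),\qquad\omega_i(t)=\mathbf 1_{\{t<y_i\}}-K_i(t).
\]
Note that $\int\omega_i\,dt=h_i$. We claim that
\begin{equation}\label{claim}
11D_i\ge\sum_lp_l\Gamma_i(h,u^l)+\lambda s_i(h)-4T\sum_lp_ls_i(u^l).
\end{equation}

Fix $i$, and choose $\sigma\in\{-1,1\}$ with $\eta:=\sigma h_i\ge0$. The function
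\[
\psi(t)=\langle\bar\Phi_i(t),\sigma h\rangle-t\min_{\Sl_i}\langle\cdot,\sigma h\rangle
\]
is nondecreasing, and $D_i=\int\sigma\omega_i\,d\psi$. Let $\chi(t)=\sigma\sgn(y_i-t)$. Where $\chi=1$ we have $\sigma\omega_i\ge\kappa_i$, and where $\chi=-1$ we have $\sigma\omega_i=-\kappa_i$. Thus $D_i\ge\int\kappa_i\chi\,d\psi$. Define
\[
\bar\chi=\frac1{w_i}\int\kappa_i\chi\,dt,\qquad d=\frac1{2w_i}\int\kappa_i(\chi-\bar\chi)\,d\bar\Phi_i,\qquad\bar f=\frac1{w_i}\int\kappa_i\,d\psi ,
\]
and put $\delta=|\langle d,h\rangle|$. Since $|\chi-\bar\chi|\le2$ and $\int\kappa_i(\chi-\bar\chi)\,dt=0$, we have $\bar c_i\pm d\in\Sl_i$. Moreover,
\begin{equation}\label{Di}
D_i\ge w_i\bar\chi\bar f-2w_i\delta,\qquad w_i\bar\chi=2\Big|\int_{x_i}^{y_i}\kappa_i\,dt\Big|\ge\min\{\eta,w_i/2\}.
\end{equation}
We apply Lemma \ref{local} to $\sigma h$ and $\pm u^l$, with the sign chosen so that $\zeta=|u_i^l|$, and with $\bar c=\bar c_i$. The quantities $\bar f$ and $\delta$ of that lemma are those just defined. In addition, $\eta\bar f=s_i(h)$ and $\zeta\bar g=s_i(u^l)$.

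Suppose first that $\eta<3w_i/2$. Then \eqref{Di} gives $11D_i\ge\frac{11}3\eta\bar f-22w_i\delta$. By \eqref{near} and the definition of $w_i$,
\[
\sum_lp_l\Gamma_i(h,u^l)\le2\eta\bar f-22w_i\delta+4T\sum_lp_ls_i(u^l).
\]
Since $\frac{11}3-2\ge\lambda$, the claim \eqref{claim} follows.

Suppose next that $\eta\ge3w_i/2$. Then $\chi=1$ on the support of $\kappa_i$, so $D_i\ge w_i\bar f$. By \eqref{far},
\[
\sum_lp_l\Gamma_i(h,u^l)\le10w_i\bar f+2T\sum_lp_ls_i(u^l).
\]
Since $w_i\bar f\ge\lambda\eta\bar f=\lambda s_i(h)$, the claim \eqref{claim} follows again.

Finally, we sum \eqref{claim} over $i$ and use \eqref{sumG} to get
\[
11\langle\bar By-b,h\rangle\ge9Q(h)+\lambda\sum_is_i(h)-\sum_lp_l\Big(2TQ(u^l)+4T\sum_is_i(u^l)\Big).
\]
As $Q\ge0$, this implies \eqref{keyineq}.
\end{proof}

\subsection{Linear convergence}

With $b^k=B^kx^k$, our Lyapunov quantity is
\[
E_k=\sup_{y\in\HH}\langle b^k-\bar By,\,y-x^k\rangle\ge0 .
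\]
It is the least $E$ for which $b^k$ lies in the $E$-enlargement of $\bar B$ at $x^k$.

\begin{theorem}\label{the1}
Let Assumption \ref{CON} hold and let $\rho\in(0,1/\Theta)$. In iterations $0,\dots,k$, Algorithm \ref{ALG} evaluates each $\Phi_i$ at most
\begin{equation}\label{count}
21+\frac{40k}{\rho}\log\frac e\rho
\end{equation}
times. Its iterates satisfy
\begin{align*}
\dist\big(0,(A+B+C)x^k\big)&\le\sqrt\Theta\,LR\,(\Theta\rho)^{k/2}&&\mbox{in case {\rm(a)}},\\
\|x^k-x^*\|&\le\sqrt\Theta\,\frac{LR}\mu\,(\Theta\rho)^{k/2}&&\mbox{in case {\rm(b)}}.
\end{align*}
\end{theorem}

\begin{proof}
We first derive a recursion for $E_k$. Put $p_0=\frac12$ and $u^0=2\rho^k\hat u$. For $1\le l\le k$, put
\[
h^l=\tfrac12(x^{k-l}-x^k),\quad p_l=2^{-l-1},\quad\lambda_l=2\rho^l,\quad\theta_l=\lambda_l/p_l=4(2\rho)^l,\quad u^l=\theta_lh^l .
\]
By \eqref{width}, $w_i:=\sum_lp_l|u_i^l|$ equals $w_i^k(x_i^k)$, and $\lambda_l|h_i^l|\le w_i$.

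Let $t=x_i^k\pm w_i$. If $t\in I_i$, step 3 ensures that $t$ lies in a cell of length at most $w_i^k(t)/4\le w_i/2$. We then let $Y_i^\pm$ be the random endpoint of this cell with mean $t$. If $t\notin I_i$, we let $Y_i^\pm=t$. In both cases $\hat\Phi_i^k(t)=\E\bar\Phi_i(Y_i^\pm)$. Thus Lemma \ref{key} applies with $x=x^k$ and $b=b^k$.

Write $V=\sum_lp_lS(u^l)$ and $\Delta_l=\langle\bar B(x^k+h^l)-b^k,h^l\rangle$. Taking $\lambda=0$ in \eqref{keyineq} gives $E_k\le4TV/11$. Taking $(h,\lambda)=(h^l,\lambda_l)$ gives
\[
V\le2\rho^{2k}LR^2+\sum_{l=1}^k\theta_l\lambda_lS(h^l)\le2\rho^{2k}LR^2+\sum_{l=1}^k\theta_l\,(11\Delta_l+4TV).
\]
Since $4T\sum_l\theta_l\le48T\rho\le\frac12$, the last term can be absorbed on the left. Therefore
\begin{equation}\label{rec}
E_k\le2T\rho^{2k}LR^2+8T\sum_{l=1}^k\theta_l\Delta_l .
\end{equation}

To bound $\Delta_l$, let $j=k-l$ and $z=\frac12(x^j+x^k)$, so that $h^l=z-x^k=x^j-z$. Then
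\[
\Delta_l=\langle b^j-\bar Bz,z-x^j\rangle+\tfrac12\langle b^j-b^k,x^j-x^k\rangle .
\]
The first term is at most $E_j$. Since $e^j-b^j\in(A+C)x^j$ and $e^k-b^k\in(A+C)x^k$, step 5 gives
\[
\langle b^j-b^k,x^j-x^k\rangle\le\langle e^j-e^k,x^j-x^k\rangle-\mu\|x^j-x^k\|^2\le LR^2\rho^j .
\]
Indeed, the middle expression is $0$ in case (a), and at most $\|e^j-e^k\|^2/(4\mu)$ in case (b). Hence $\Delta_l\le E_{k-l}+\frac12LR^2\rho^{k-l}$.

Put $q=\Theta\rho$. We show by induction that $E_k\le4TLR^2q^k$. If this holds for all smaller indices, then $\Delta_l\le5TLR^2q^{k-l}$. By \eqref{rec},
\[
\frac{E_k}{LR^2q^k}\le2T+160T^2\sum_{l\ge1}\Big(\frac2\Theta\Big)^l\le2T+\frac{480T^2}\Theta\le4T .
\]

Now take $y=x^k+(b^k-\bar Bx^k)/(2L)$ in the definition of $E_k$. Since $\bar B$ is $L$-Lipschitz, we get $\|b^k-\bar Bx^k\|^2\le4LE_k$. The vector $v^k=e^k+\bar Bx^k-b^k$ therefore satisfies
\begin{equation}\label{res}
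v^k\in(A+\bar B+C)x^k,\qquad\|v^k\|^2\le(2+32T)L^2R^2q^k\le\Theta L^2R^2q^k .
\end{equation}
In case (a), $x^k\in X$, so $\bar Bx^k=Bx^k$. In case (b), $x^*$ is a zero of the $\mu$-strongly monotone operator $A+\bar B+C$, so $\|x^k-x^*\|\le\|v^k\|/\mu$. This proves both rates.

It remains to count evaluations. Fix $i$ and omit it from $w_i^j$. Each cell $I$ present after iteration $k$ is half of a cell $I'$ with $\min_{I'}w^j<4|I'|$ for some $j\le k$. As $w^j$ is $1$-Lipschitz, $w^j\le5|I'|=10|I|$ on $I$. Hence the number of cells is at most
\begin{equation}\label{cells}
10\int_{I_i}\max_{j\le k}\frac1{w^j}\,dt\le20+10\sum_{j=0}^{k-1}\int_\R\Big(\frac1{w^{j+1}}-\frac1{w^j}\Big)_+dt .
\end{equation}
Put $\alpha=w^j(x_i^j)$. Step 6 and the Lipschitz constant $\rho/(1-\rho)\le\frac12$ of $w^j$ give
\[
w^j(t)-w^{j+1}(t)\le\alpha,\qquad w^{j+1}(t)\ge s(t):=\rho\alpha+\tfrac\rho2|t-x_i^j| .
\]
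The $j$-th integrand on the right of \eqref{cells} is thus at most $\min\{1/s(t),\alpha/s(t)^2\}$. Its integral is at most
\[
\frac4\rho\int_{\rho\alpha}^\infty\min\Big\{\frac1s,\frac\alpha{s^2}\Big\}ds=\frac4\rho\log\frac e\rho .
\]
There is one more node than there are cells, which proves \eqref{count}.
\end{proof}

\subsection{Optimal complexity}

We now remove Assumption \ref{CON}(iii). Let $\nu\ge1$ be the norm of the shortest vector $u$ with $u_i=1$ for all $i$. If the $a_i$ are orthonormal, then $\nu=\sqrt N$.

\begin{theorem}\label{the2}
Let $r>0$ and $0<\varepsilon\le Lr$. Let Assumption \ref{CON}(i) and (ii) hold with $R_i=2r$ for all $i$, and suppose that \eqref{PROB} has a solution of norm at most $r$. Given $L$, $r$ and $\varepsilon$, a deterministic algorithm finds $x$ with $\dist(0,(A+B+C)x)\le\varepsilon$ while evaluating each $\Phi_i$ at most
\[
c\,\log\frac{2\nu Lr}\varepsilon
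\]
times, where $c$ is an absolute constant. It makes finitely many calls to $C$ and to resolvents of $A$.
\end{theorem}

\begin{proof}
Put $\mu=\varepsilon/(3r)$ and $A_\mu=A+\mu\Id$. By Lemma \ref{exist}, $A_\mu+\bar B+C$ has a zero $x_\mu$. A solution $x^*$ of \eqref{PROB} with $\|x^*\|\le r$ is a zero of $A+\bar B+C$. Monotonicity gives $\langle x_\mu,x_\mu-x^*\rangle\le0$, so $\|x_\mu\|\le r$ and $x_\mu\in X$. Hence Assumption \ref{CON}(iii)(b) holds for $A_\mu$, with $R=2\nu r$.

Run Algorithm \ref{ALG} for $A_\mu$ with $\rho=1/(4\Theta)$, up to the index
\[
k=\big\lceil\log_2(6\sqrt\Theta\,\nu Lr/\varepsilon)\big\rceil .
\]
By \eqref{res}, $\|v^k\|\le\varepsilon/3=\mu r$. Thus $\|x^k-x_\mu\|\le r$, which gives $\|x^k\|\le2r$ and $x^k\in X$. It follows that $v^k-\mu x^k\in(A+B+C)x^k$, and this vector has norm at most $3\mu r=\varepsilon$. The counts follow from \eqref{count} and Remark \ref{inner}, since a resolvent of $A_\mu$ is a resolvent of $A$ at a rescaled point.
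\end{proof}

The classical counting argument for bisection gives a matching lower bound, for all components at once.

\begin{theorem}\label{the3}
Let $\HH=\R^N$, let $(a_i)$ be the standard basis, and let $A=C=M=0$. Suppose that $Lr/\varepsilon\ge25N$. There is a probability distribution on monotone $L$-Lipschitz operators of the form \eqref{SEP}, each with a zero of norm at most $r$, that has the following property. If a randomized algorithm returns $x$ with $\|Bx\|\le\varepsilon$ with probability at least $2/3$, then, for every $i$, its expected number of evaluations of $\Phi_i$ is at least $c'\log(Lr/\varepsilon)$. Here $c'>0$ is an absolute constant.
\end{theorem}

\begin{proof}
Put $K=\lfloor Lr/(5\varepsilon\sqrt N)\rfloor\ge\lfloor\sqrt{Lr/\varepsilon}\rfloor\ge5$. Draw $z_1,\dots,z_N$ independently and uniformly from $\{5\varepsilon j/L:1\le j\le K\}$, and set
\[
\Phi_i(t)=\max\big\{-2\varepsilon,\min\{2\varepsilon,L(t-z_i)\}\big\}\,a_i .
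\]
Then $B$ is monotone and $L$-Lipschitz, $Bz=0$ and $\|z\|\le r$. Success requires $|x_i-z_i|\le\varepsilon/L$, so a given output succeeds for at most one value of $z_i$.

Fix $i$, and condition on the randomness of the algorithm and on all $z_j$ with $j\ne i$. At most one possible value of $z_i$ lies within $2\varepsilon/L$ of a given $t$. Hence an evaluation of $\Phi_i$ has at most three possible answers. The algorithm is thus a ternary decision tree in $z_i$, with at most $3^n$ leaves of depth at most $n$. For $n=\lfloor\log_3K\rfloor-1$, the probability of succeeding with at most $n$ evaluations of $\Phi_i$ is therefore at most $3^n/K\le1/3$. Averaging over the conditioning, we see that $\Phi_i$ is evaluated at least $\lfloor\log_3K\rfloor$ times with probability at least $1/3$.
\end{proof}

For orthonormal $a_i$ and $Lr/\varepsilon\ge25N$, Theorems \ref{the2} and \ref{the3} show that the optimal total number of component evaluations has order $N\log(Lr/\varepsilon)$, with or without randomization.

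\section{Examples}

\begin{exm}\label{ex1}
Consider a traffic network with $N$ links and a compact convex set $\Omega$ of feasible link flows. Suppose that the cost of link $j$ has the additive form
\begin{equation}\label{add}
(Bx)_j=\sum_{i=1}^N\varphi_{ji}(x_i),
\end{equation}
and that $B$ is monotone and Lipschitz on a box containing $\Omega$. No symmetry or differentiability is required. Center the box at the origin, let $A$ be the normal cone of $\Omega$, and take $C=M=0$ and $\Phi_i=(\varphi_{ji})_{j=1}^N$. Case (a) of Theorem \ref{the1} applies. The effect of each link on the network therefore needs to be measured at only $O(\log(2+LR/\varepsilon))$ flow levels, where $R$ is the Euclidean radius of the box.
\end{exm}

\begin{exm}
Suppose that an operator of the form \eqref{add} can only be evaluated as a whole. Suppose also that the array $(\varphi_{ji})$ has a known pattern, with at most $s$ nonzero entries in each row and column. After one evaluation of $B(0)$, it suffices to obtain the differences $\Phi_i(t)-\Phi_i(0)$.

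As in \cite{CPR}, a greedy coloring divides the columns into at most $s^2$ classes so that columns in one class have disjoint supports. Evaluating $B$ at a point supported on one class gives one such difference for every $i$ in that class. The nodes needed in iteration $k$ are all known before any of them is evaluated. For $\rho=1/(4\Theta)$, there are $O(k+1)$ of them for each $i$, by \eqref{count}. Under the hypotheses of Theorem \ref{the2}, residual $\varepsilon$ is therefore reached with
\[
O\big(s^2\log^2(2NLr/\varepsilon)\big)
\]
evaluations of $B$ in total, whatever the pattern.
\end{exm}

\begin{exm}
Let $\HH=\R^N$, and suppose that the $i$-th coordinate of $Bx$ is $\varphi_i(\langle a_i,x\rangle)$, where the $a_i$ form a known basis and the $\varphi_i$ are unknown Lipschitz scalar functions. Then $B$ has the form \eqref{SEP}, and an evaluation of $\Phi_i$ is an evaluation of one coordinate of $B$. Under the hypotheses of Theorem \ref{the2}, $O(N\log(2\nu Lr/\varepsilon))$ scalar evaluations suffice.
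\end{exm}

Our proofs use both that each component depends on a single linear form and that these forms are independent. We leave open whether a nearly linear total bound holds for nonmonotone components when either condition is dropped.

\end{document}
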